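# Two-Agent Scheduling on a Single Machine: A Kernelization Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermelin, Kubitza, Shabtay, Talmon and Woeginger gave eight fixed-parameter algorithms for single-machine problems with two agents, where the parameter $k$ is the number of jobs of the second agent. We ask which of these results can be improved to a polynomial kernel, and show that two of them can. The other six problems are WK[1]-hard. They therefore have no polynomial kernel unless NP ⊆ coNP/poly, and no polynomial Turing kernel unless every problem in WK[1] has one. More generally, let each agent use total completion time, number of tardy jobs, or number of just-in-time jobs, with or without weights, and let numbers be encoded in binary. Assuming NP ⊄ coNP/poly, a polynomial kernel in $k$ exists exactly when both agents use a just-in-time criterion, or both count tardy jobs without weights.

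## 1 Introduction

In two-agent scheduling, two owners of jobs share one machine. Each has a criterion and a bound on it, and the task is to find a schedule that respects both bounds. Most problems of this kind are NP-hard. Hermelin et al. [10] considered the situation where agent 1 has many jobs and agent 2 has only $k$, and they identified eight cases that are fixed-parameter tractable (FPT) with respect to $k$.

In all eight cases, agent 1 alone poses an easy problem, which is solved by sorting, by a greedy rule, or by a simple dynamic program. It is tempting to conclude that only a few jobs of agent 1 really compete with those of agent 2, and that the rest can be disposed of in polynomial time. This would give a *polynomial kernel*, that is, an equivalent instance of size $k^{O(1)}$.

We show that this intuition is right in two of the eight cases and, under a standard assumption, wrong in the other six. The jobs of agent 1 can store the adjacency table of a large graph, even when their optimal order is known in advance. A few jobs of agent 2 can then look up entries of this table and check that they form a clique.

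### 1.1 Our contribution

Write $C$, $U$ and $E$ for total completion time, number of tardy jobs and number of just-in-time (JIT) jobs, and $wC$, $wU$ and $wE$ for their weighted versions. Let $\langle \mathbb C^{(1)},\mathbb C^{(2)}\rangle$ be the problem in which agent $i$ has criterion $\mathbb C^{(i)}$. This gives 36 problems, all parameterized by $k$ and with numbers in binary.

**Theorem 1.** *The problem $\langle U,U\rangle$ and the four problems with both criteria in $\{E,wE\}$ have polynomial kernels. The other 31 problems are WK[1]-hard, and have no polynomial kernel unless NP ⊆ coNP/poly.*

Sixteen of the 31 problems were known to be NP-hard for constant $k$, and four of the five positive cases were known to be polynomial-time solvable. Our work concerns the remaining sixteen problems. We also settle the two FPT cases of [10] that involve unit processing times. The outcome for the eight algorithms is as follows.

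1. The problem $\langle wE,wE\rangle$ has a polynomial kernel with $O(k^2)$ jobs. With unit processing times, $\langle wU,wU\rangle$ has one with at most $2k$ jobs.
2. The problems $\langle C,wC\rangle$, $\langle C,wU\rangle$, $\langle E,wC\rangle$ and $\langle wE,wU\rangle$ are WK[1]-hard, even if all weights are 1.
3. The problem $\langle U,wU\rangle$ is WK[1]-hard, and so is $\langle wC,wC\rangle$ with unit processing times.

The new lower bounds also hold when the parameter is $k$ plus the largest bit length of an input number. The obstacle is thus the number of jobs of agent 1.

Sections 3, 4 and 5 treat the three criteria of agent 1 in turn. Section 6 assembles the proof of Theorem 1.

### 1.2 Related work

The two-agent model goes back to Baker and Smith [2] and Agnetis et al. [1]; see also Leung et al. [14]. Heeger, Hermelin and Shabtay [8] study a related parameter, the number of jobs with a nontrivial deadline. Knop and Koutecký [11] give kernels for parallel-machine problems. We know of no earlier kernelization results for the FPT cases of [10].

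The closest lower bound is due to Heeger, Hermelin, Mnich and Shabtay [7]. They show that Knapsack has no polynomial kernel in the number of distinct profits, or of distinct sizes, unless NP ⊆ coNP/poly. Our starting point is a restricted knapsack problem of this kind, and Corollary 1 strengthens their result to WK[1]-hardness. The idea of cancelling a quadratic term by products of bits appears in their work, and earlier in Kratsch's lower bound for integer programs [12].

The bitwise encoding of cliques in Section 5 follows an idea in [9]. Our kernels shorten weights with the theorem of Frank and Tardos [6], as in Etscheid et al. [4].

## 2 Preliminaries

### 2.1 Scheduling notation and problem definitions

Agent 1 owns a set $\mathcal J^{(1)}$ of $n$ jobs, and agent 2 owns a set $\mathcal J^{(2)}$ of $k$ jobs. We do not require $k\le n$. Each job has a positive integer processing time, or *length*. Where relevant, it also has a positive integer weight and due date. Jobs are processed without preemption on one machine from time 0, and idle time is allowed. A job is *early* if it completes by its due date, *tardy* otherwise, and *JIT* if it completes exactly at its due date.

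Agent $i$ has an integer bound $A_i$. This is a lower bound for $E$ and $wE$, and an upper bound for the other criteria. A schedule is *feasible* if it meets both bounds, and the question is whether one exists. For example, $\langle C,wU\rangle$ abbreviates
$$1\,\Big|\,\sum C_j^{(1)}\le A_1,\ \sum w_j^{(2)}U_j^{(2)}\le A_2\,\Big|\,.$$
We write $[m]=\{1,\dots,m\}$.

### 2.2 Basic concepts in kernelization

A *polynomial kernel* is a polynomial-time algorithm that maps an instance with parameter $k$ to an equivalent instance of size $k^{O(1)}$. A *polynomial Turing kernel* decides the instance in polynomial time using oracle queries of size $k^{O(1)}$. A *polynomial parameter transformation* is a polynomial-time many-one reduction that increases the parameter at most polynomially.

The Clique problem asks whether a graph $G$ has $\kappa$ pairwise adjacent vertices. With parameter $\kappa\log|V(G)|$, it is complete for the class WK[1] under polynomial parameter transformations [9]. A WK[1]-hard problem has no polynomial kernel unless NP ⊆ coNP/poly, even if the kernel may output an instance of another problem [3,5,9]. A polynomial Turing kernel for it would give one for every problem in WK[1], contrary to a conjecture of [9].

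Throughout, we fix a Clique instance with $V(G)=\{0,\dots,2^\ell-1\}$, at least one edge, and $2\le\kappa\le2^\ell$. Each of our reductions runs in polynomial time and has $k=(\kappa\ell)^{O(1)}$. Every number it produces has $(\kappa\ell)^{O(1)}$ bits.

For the kernels we use the Frank–Tardos theorem in the following form [6,4]. Given integers $w_1,\dots,w_r,W$, one can compute in polynomial time integers $\bar w_1,\dots,\bar w_r,\bar W$ with the same signs and $O(r^3)$ bits each, such that for all $Y\subseteq[r]$,
$$\sum_{i\in Y}w_i\ge W\iff\sum_{i\in Y}\bar w_i\ge\bar W.$$

### 2.3 The Convex Knapsack problem

**Definition 1 (Convex Knapsack).** An instance consists of positive integers $N$, $B$ and $b_1<\dots<b_m\le2b_1$, an integer $T$, and tables of convex functions $f_1,\dots,f_m:\{0,\dots,N\}\to\mathbb Z$ with $f_j(0)=0$. A *solution* is a vector $x\in\{0,\dots,N\}^m$ with
$$\sum_j b_jx_j=B\qquad\text{and}\qquad\sum_j f_j(x_j)\le T.$$

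**Lemma 1.** *In polynomial time, one can compute an instance of Convex Knapsack and an integer $X$ such that:*

1. *the instance has a solution if and only if $G$ has a $\kappa$-clique;*
2. *every solution satisfies $\sum_jx_j=X$;*
3. *$N=2^{2\ell}-1$, $m=O(\kappa^2\ell^2)$, and all numbers have $(\kappa\ell)^{O(1)}$ bits.*

*Proof.* We first build a system of linear equations in variables that range over $\{0,\dots,N\}$.

- Take variables $\xi_{i,s}$ for $i\in[\kappa]$ and $0\le s<\ell$, and abbreviate $v_i=\sum_s2^s\xi_{i,s}$.
- For $i<j$, take a variable $y_{ij}$ with the equation $y_{ij}=2^\ell v_i+v_j$.
- For any two distinct variables $\xi,\xi'$ of the first kind, take new variables $\eta,\zeta$ with the equation $\xi+\xi'=2\eta+\zeta$.
- Give each variable $u$ introduced so far a partner $\bar u$. Add the equation $u+\bar u=N$ if $u$ is some $y_{ij}$, and $u+\bar u=1$ otherwise.

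The sum of the partner equations says that all variables add up to a constant $X$. Append this as the last equation.

The solutions of the system correspond to the tuples $(v_1,\dots,v_\kappa)$ of vertices. In each solution, $\eta=\xi\xi'$ and $\xi^2=\xi$. Expanding the squares therefore gives a linear form $L$ in the $\xi$- and $\eta$-variables that equals $\sum_{i<j}y_{ij}^2$ on all solutions.

For vertices $v,v'$, let $\chi(2^\ell v+v')$ be 0 if $vv'$ is an edge, and 1 otherwise. In particular, $\chi(0)=1$. Assign to each $y_{ij}$ the function
$$y\mapsto y^2+\chi(y)-1.$$
It is convex, since its second difference is $2+\chi(y+1)-2\chi(y)+\chi(y-1)\ge0$. To every other variable assign $x\mapsto-cx$, where $c$ is its coefficient in $L$. Set $T=-\binom\kappa2$. On a solution of the system, these functions add up to $T+\sum_{i<j}\chi(y_{ij})$. This is at most $T$ exactly when $v_1,\dots,v_\kappa$ form a $\kappa$-clique.

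It remains to merge the equations. Number them $0,\dots,R$, and let $m$ be the number of variables. Let $\alpha$ be the largest absolute value of a coefficient or right-hand side, and put $\theta=6\alpha(mN+1)$. Multiply equation $i$ by $\theta^i$ and add, obtaining $\sum_jb_jx_j=B$. On $\{0,\dots,N\}^m$, the two sides of each original equation differ by less than $\theta$. Hence the merged equation is equivalent to the system.

All coefficients of the last equation are 1. Thus $|b_j-\theta^R|$ and $|B-X\theta^R|$ are at most $2\alpha\theta^{R-1}\le\theta^R/3$. So $B$ and all $b_j$ are positive, and the $b_j$ lie within a factor 2 of each other.

Finally, the columns of the system are distinct. The partner equations separate different pairs, and each $u$ occurs in an equation without $\bar u$. Since entries differ by less than $\theta$, the $b_j$ are distinct as well, and we sort them. ∎

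We fix this instance from now on, and define
$$\Phi=1+|T|+\sum_j\max_x|f_j(x)|,\qquad M=4\Phi,\qquad Q=MB+T>0,$$
$$\sigma_j(i)=Mb_j+f_j(i)-f_j(i-1),\qquad S_j(x)=\sum_{i=1}^x\sigma_j(i)=Mb_jx+f_j(x).$$
Each sequence $\sigma_j(1),\dots,\sigma_j(N)$ is positive and nondecreasing, and $|\sigma_j(i)-Mb_j|<M/2$. We also put $\bar S=\sum_jS_j(N)$.

**Lemma 2.** *A vector $x\in\{0,\dots,N\}^m$ is a solution if and only if $\sum_jb_jx_j\ge B$ and $\sum_jS_j(x_j)\le Q$.*

*Proof.* We have
$$\sum_jS_j(x_j)-Q=M\Big(\sum_jb_jx_j-B\Big)+\Big(\sum_jf_j(x_j)-T\Big).$$
The last bracket exceeds $-M$. So the two inequalities hold exactly when the first bracket is zero and the last is nonpositive. ∎

**Corollary 1.** *Knapsack is WK[1]-hard when parameterized by the number of distinct profits, and also when parameterized by the number of distinct sizes.*

*Proof.* For $j\in[m]$ and $i\in[N]$, take an item of profit $b_j$ and size $\sigma_j(i)$. Use capacity $Q$ and target profit $B$, and apply Lemma 2. Passing to the complement of the chosen set exchanges the roles of profits and sizes. ∎

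The next lemma will control the number of early jobs in each part of a construction.

**Lemma 3.** *Let $0<\pi_1<\dots<\pi_r$. If $\sum_{h\le i}\pi_hc_h\le0$ for all $i\in[r]$, and $\sum_hc_h\ge0$, then $c_1=\dots=c_r=0$.*

*Proof.* Put $P_i=\sum_{h\le i}\pi_hc_h$. Then
$$0\le\sum_hc_h=\frac{P_r}{\pi_r}+\sum_{i<r}\Big(\frac1{\pi_i}-\frac1{\pi_{i+1}}\Big)P_i.$$
Every $P_i$ is nonpositive and has a positive coefficient, so every $P_i$ is zero. ∎

## 3 Weighted Sum of Completion Times

If agent 1 has criterion $wC$, every problem is NP-hard for $k=1$. The same holds for $\langle C,E\rangle$ [10]. This section deals with the cases that are known to be FPT.

We first store all the functions $f_j$ in one sorted sequence. Let $o_1,\dots,o_m$ and $n$ be integers with $o_1\ge0$, $o_j+N\le o_{j+1}$ and $o_m+N\le n$. Define $a_1,\dots,a_n$ as follows. For $j\in[m]$ and $i\in[N]$, put $a_{o_j+i}=\sigma_j(i)$. For any other index $i$, put $a_i=Mb_j+M/2$, where $j$ is the largest index with $o_j+N<i$. If there is no such $j$, put $a_i=M/2$. The sequence is positive and nondecreasing. Let $F(y)=a_1+\dots+a_y$.

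**Lemma 4.** *An integer vector $x$ with $0\le o_j+x_j\le n$ for all $j$ is a solution if and only if*
$$\sum_jb_jx_j\ge B\qquad\text{and}\qquad\sum_j\big(F(o_j+x_j)-F(o_j)\big)\le Q.\tag{1}$$

*Proof.* For $x\in\{0,\dots,N\}^m$ this is Lemma 2, so it suffices to show that (1) forces $x$ into this range. Put $\hat f_j(x)=F(o_j+x)-F(o_j)-Mb_jx$, which agrees with $f_j$ on $\{0,\dots,N\}$. Then (1) implies $\sum_j\hat f_j(x_j)\le T$.

We have $a_i\le Mb_j-M/2$ for $i\le o_j$, and $a_i\ge Mb_j+M/2$ for $i>o_j+N$. Hence $\hat f_j(x)\ge\min f_j+M/2$ outside $\{0,\dots,N\}$. A coordinate outside the range would give $\sum_j\hat f_j(x_j)-T>M/2-\Phi>0$. ∎

### 3.1 Hardness of the $\langle C,C\rangle$ problem

**Theorem 2.** *The problem $\langle C,C\rangle$ is WK[1]-hard. So is $\langle wC,wC\rangle$ when all jobs have unit length.*

*Proof.* Take $o_j=(j-1)N$ and $n=mN$. Agent 1 has jobs of lengths $a_1,\dots,a_n$, and agent 2 has $k=m$ jobs of lengths $b_1,\dots,b_m$.

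In any schedule, we may remove idle time and sort each agent's jobs by nondecreasing length within that agent's positions. The completion time of no position increases. Such a schedule is described by integers $0\le y_1\le\dots\le y_m\le n$, where $y_j$ jobs of agent 1 precede the job of length $b_j$. The costs of the two agents are
$$\sum_{i=1}^nF(i)+\sum_jb_j(n-y_j)\qquad\text{and}\qquad\sum_j(b_1+\dots+b_j)+\sum_jF(y_j).$$
Choose $A_1$ and $A_2$ so that the two bounds become the inequalities (1) for $x_j=y_j-o_j$. Every solution $x$ gives a nondecreasing vector $y$, so Lemma 4 proves the first claim.

For the second claim, use the same numbers as weights of unit-length jobs. Now each agent's jobs may be sorted by nonincreasing weight. Let $y_j$ count the jobs of agent 1 that *follow* the job of weight $b_j$. Again $y$ is nondecreasing. Up to additive constants, the costs are $\sum_jF(y_j)$ for agent 1 and $\sum_jb_j(n-y_j)$ for agent 2. The same argument applies. ∎

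### 3.2 Hardness of the $\langle C,U\rangle$ problem

Here agent 2 can only choose which of its jobs are early, and there are no weights to restrict this choice. We use the standard device of forcing one early job from each of several pairs, consisting of a short job and a long job.

Choosing a long job uses more machine time, but its later due date lets more jobs of agent 1 go first. We tune the lengths so that, apart from a negligible term, the gain of agent 1 is proportional to the extra time used. A bound on each quantity then enforces an equation on the choices. Further *test* jobs read the function $F$.

**Slots and selections.** Let $\beta$ be least with $2^\beta>2Q$. Put $W=N+\beta$, and let $\beta'$ be least with $2^{\beta'}>2W$. We arrange *slots* $g=1,\dots,\gamma$, each with a label $(u_g,q_g)$, into $m+1$ consecutive *stages*. Stage $j$ consists of:

- $\beta$ *choice slots* with labels $(1,2^s)$, for $0\le s<\beta$;
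- $\beta'$ choice slots with labels $(2^s,0)$, for $0\le s<\beta'$;
- if $j\le m$, a final *test slot* $r_j$ with label $(1,0)$.

A *selection* is a vector $\xi\in\{0,1\}^\gamma$ that is zero on the test slots. For $j\in[m+1]$ define
$$x_j(\xi)=jW-\sum u_g\xi_g,\qquad z_j(\xi)=jQ-\sum q_g\xi_g,$$
where both sums run over the first $j$ stages.

Any integer values $x_j\in[0,N]$ and $z_j\in[0,Q]$ are attained by some selection. Indeed, put $x_0=z_0=0$. Stage $j$ must contribute $Q+z_{j-1}-z_j\in[0,2Q]$ to the $q$-sum, and $W+x_{j-1}-x_j\in[\beta,2W]$ to the $u$-sum. Its first $\beta$ slots supply the former amount and at most $\beta$ of the latter. The next $\beta'$ slots supply the rest.

We want to enforce
$$\sum_{j\le m}b_jx_j(\xi)=B,\qquad\sum_{j\le m}z_j(\xi)=Q.\tag{2}$$
Both equations can be written with nonnegative coefficients on $\xi$. Merge them as in Lemma 1 into one equivalent equation $\sum_gc_g\xi_g=c_0$, with $c_1,\dots,c_\gamma\ge0$. Put $H=1+|c_0|+\sum_{g=1}^\gamma c_g$.

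**Positions.** Define
$$e_g=u_g\big(2(\gamma-g)+1\big),\qquad Z=2W+\sum_g(e_g+u_g),\qquad n=(\gamma+1)Z,$$
$$Y_g(\xi)=gZ+e_g\xi_g-\sum_{h<g}u_h\xi_h.$$
The early job of slot $g$ is meant to follow exactly $Y_g(\xi)$ jobs of agent 1. By the choice of $Z$, we have $0\le Y_1(\xi)\le\dots\le Y_\gamma(\xi)\le n$.

Put $o_j=r_jZ-jW$, so that $Y_{r_j}(\xi)=o_j+x_j(\xi)$. Since $Z-W\ge W\ge N$, these offsets meet the requirements of Lemma 4. Let $a_1,\dots,a_n$ and $F$ be the corresponding sequence and function.

**Lengths.** Put
$$K=2\gamma H\Big(F(n)+mQ+\sum_gq_g+1\Big),$$
$$\delta_g=Ku_g+Hq_g+c_g,\qquad t=(m+1)(KW+HQ)+c_0.$$
Reducing modulo $H$ shows that $\sum_g\delta_g\xi_g=t$ implies (2). Conversely, (2) together with $x_{m+1}(\xi)=z_{m+1}(\xi)=0$ implies $\sum_g\delta_g\xi_g=t$.

Define rational numbers $\rho_\gamma,\dots,\rho_1$ by the recursion
$$e_g\rho_g=\delta_g+u_g\sum_{h=g+1}^\gamma\rho_h.\tag{3}$$

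**Lemma 5.** *We have $0<\rho_1<\dots<\rho_\gamma\le2K$.*

*Proof.* Let $\nu_g=2(\gamma-g)+1$. Then (3) reads $\nu_g\rho_g=\delta_g/u_g+\sum_{h>g}\rho_h$, where
$$K\le\delta_g/u_g<K+K/(2\gamma).$$
Thus $\rho_\gamma\le2K$, and backward induction gives $\rho_g>K/(2\gamma)$ for all $g$. Subtracting consecutive equations and using $\nu_{g+1}=\nu_g-2$, we obtain
$$\nu_g(\rho_{g+1}-\rho_g)=\rho_{g+1}-\Big(\frac{\delta_g}{u_g}-\frac{\delta_{g+1}}{u_{g+1}}\Big)>0.\qquad∎$$

Now let
$$\mu_0=Kn+HF(n)+t+n\sum_g\delta_g,\qquad\mu=\mu_0\prod_ge_g,\qquad\Lambda_g=\mu\rho_g.$$
By (3) and induction, $\rho_g\prod_{h\ge g}e_h$ is an integer. So each $\Lambda_g$ is a multiple of $\mu_0$. Also by (3), the coefficient of $\xi_g$ in $\sum_h\Lambda_hY_h(\xi)$ is $\mu\delta_g$. This gives the proportionality we need:
$$\sum_{g\le\gamma}\Lambda_g\big(n-Y_g(\xi)\big)=\sum_{g\le\gamma}\Lambda_g(n-gZ)-\mu\sum_{g\le\gamma}\delta_g\xi_g.\tag{4}$$

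**Theorem 3.** *The problem $\langle C,U\rangle$ is WK[1]-hard.*

*Proof.* Agent 1 has $n$ jobs, of lengths $K+Ha_i$. Its $y$ shortest jobs have total length $P(y)=Ky+HF(y)$, and its optimal cost when alone is $C_0=\sum_{y=1}^nP(y)$. Set
$$A_1=C_0+\sum_{g\le\gamma}\Lambda_g(n-gZ)-\mu t+\mu_0-1.$$
Let $\Lambda_{\gamma+1}$ be the least multiple of $\mu_0$ that exceeds both $\Lambda_\gamma$ and $A_1$. Put $L_g=\Lambda_1+\dots+\Lambda_g$. Agent 2 has the following jobs, the last of which forms an additional slot $\gamma+1$.

| Job | Length | Due date |
|---|---|---|
| choice slot $g$, short | $\Lambda_g$ | $L_g+KgZ+K-1$ |
| choice slot $g$, long | $\Lambda_g+\delta_g$ | $L_g+K(gZ+e_g+u_g)+K-1$ |
| test slot $g=r_j$ | $\Lambda_g$ | $L_g+KgZ+H(F(o_j)+jQ)+H-1$ |
| closing job | $\Lambda_{\gamma+1}$ | $L_{\gamma+1}+P(n)+t$ |

All due dates of slot $g$ are smaller than $L_g+\mu_0$. Let $A_2$ be the number of choice slots, so that at least $\gamma+1$ jobs must be early. Note that $k=O(m(\beta+\ell))$, and that $n$ is polynomial in $N$, $m$ and $\beta$.

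A selection $\xi$ picks one job from each slot, with $\xi_g=1$ standing for the long job. Suppose the picked job of slot $g\le\gamma$ follows the picked jobs of all earlier slots and $y$ jobs of agent 1. Its completion time is then at least
$$L_g+K\Big(y+\sum_{h\le g}u_h\xi_h\Big)+H\Big(F(y)+\sum_{h\le g}q_h\xi_h\Big)+\sum_{h=1}^gc_h\xi_h.\tag{5}$$
Equality holds if these $y$ jobs are the shortest ones, and no other job or idle time comes before it. The last term of (5) is less than $H$, and the last two terms together are less than $K$. Comparing with the table gives two facts.

- (a) For a choice slot, (5) is at most the due date if and only if $y\le Y_g(\xi)$.
- (b) For a test slot $g=r_j$, (5) exceeds the due date if $y>Y_g(\xi)$. If $y=Y_g(\xi)$, it is at most the due date if and only if $F(o_j+x_j(\xi))-F(o_j)\le z_j(\xi)$.

Suppose that $x$ is a solution. Put $z_j=S_j(x_j)$ for $j<m$, and $z_m=Q-\sum_{j<m}z_j\ge S_m(x_m)$. Take a selection that attains these values, with $x_{m+1}=z_{m+1}=0$. Then $\sum_g\delta_g\xi_g=t$.

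Process the jobs of agent 1 by nondecreasing length. Insert the picked jobs in slot order, with the job of slot $g$ after $Y_g(\xi)$ jobs of agent 1. Append the closing job, and then the unpicked jobs. By (a) and (b), the picked jobs of slots $1,\dots,\gamma$ are early. The closing job ends exactly at its due date. The cost of agent 1 is
$$C_0+\sum_{g\le\gamma}(\Lambda_g+\delta_g\xi_g)\big(n-Y_g(\xi)\big).$$
This is at most $A_1$, by (4) and because $n\sum_g\delta_g<\mu_0$.

Conversely, take a feasible schedule, and let $k_g$ be the number of early jobs of slot $g$. The early jobs of slots $1,\dots,g$ finish before $L_g+\mu_0$. Since all $\Lambda_h$ are multiples of $\mu_0$, we get $\sum_{h\le g}\Lambda_h(k_h-1)\le0$. Lemmas 3 and 5 give $k_g=1$ for all $g$, so the early jobs define a selection $\xi$.

Every job of agent 2 has length at least $\mu_0$. By induction on $g$, the early job of slot $g$ is therefore the $g$-th job of agent 2 in the schedule. Let $y_g$ jobs of agent 1 precede it. The cost of agent 1 is at least $C_0+\sum_{g\le\gamma+1}\Lambda_g(n-y_g)$.

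Since $\Lambda_{\gamma+1}>A_1$, we have $y_{\gamma+1}=n$. The due date of the closing job then gives $\sum_g\delta_g\xi_g\le t$. By (a) and (b), $y_g\le Y_g(\xi)$ for $g\le\gamma$. Using (4), the bound of agent 1 implies
$$\mu\Big(t-\sum_g\delta_g\xi_g\Big)+\sum_{g\le\gamma}\Lambda_g\big(Y_g(\xi)-y_g\big)<\mu_0.$$
Every term on the left is a nonnegative multiple of $\mu_0$, so every term vanishes. Hence (2) holds, and $y_g=Y_g(\xi)$ for all $g\le\gamma$. Summing the inequalities in (b) and using (2) gives (1) for $x_1(\xi),\dots,x_m(\xi)$. By Lemma 4, this vector is a solution. ∎

## 4 Weighted Number of Tardy Jobs

Criterion $wU$ is NP-hard for a single agent, and $\langle U,E\rangle$ is NP-hard for $k=1$; see [10]. The problem $\langle U,U\rangle$ is solvable in polynomial time [1]. We prove lower bounds for the remaining combinations, and then give a kernel for unit-length jobs.

### 4.1 Hardness of the $\langle U,C\rangle$ problem

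**Theorem 4.** *The problem $\langle U,C\rangle$ is WK[1]-hard, even if all jobs of agent 2 have the same length.*

*Proof.* Put
$$R=5m^2N,\quad K=2m\bar S+Q+1,\quad\Pi_j=(2R+N)\sum_{h\le j}b_h,\quad\Gamma=K(\Pi_m+1).$$
Agent 2 has $2m$ jobs of length $\Gamma$. Agent 1 has blocks $g=1,\dots,2m$ of $R+N$ jobs each:

- all jobs of block $2j-1$ have length $Kb_j$;
- block $2j$ has $R$ jobs of length $Kb_j$, and one job of length $Kb_j+\sigma_j(i)$ for each $i\in[N]$.

The jobs of block $g$ share the due date $D_g$, where
$$D_g=(g-1)\Gamma+K\Pi_{\lceil g/2\rceil}+K-1\quad(g<2m),\qquad D_{2m}=(2m-1)\Gamma+K\Pi_m+Q.$$
Thus $(g-1)\Gamma\le D_g<g\Gamma$. Let $\omega_g=2m-g+1$ and $\Omega=(R+N)\sum_g\omega_gb_{\lceil g/2\rceil}$. The bounds are $A_1=mN$ and
$$A_2=m(2m+1)\Gamma+K\Big(\Omega-N\sum_j\omega_{2j}b_j-B\Big)+K-1.$$

If block $g$ has $t_g$ tardy jobs, write $\Psi=\Omega-\sum_g\omega_gb_{\lceil g/2\rceil}t_g$. When $t_{2j-1}=x_j$ and $t_{2j}=N-x_j$ for all $j$, this becomes
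$$\Psi=\Omega-N\sum_j\omega_{2j}b_j-\sum_jb_jx_j.\tag{6}$$

Given a solution $x$, set aside $x_j$ jobs of block $2j-1$ and the $N-x_j$ longest jobs of block $2j$. Process the remaining jobs block by block, with one job of agent 2 after each block. Process the $mN$ jobs that were set aside last. All other jobs of agent 1 are early, because $\sum_jS_j(x_j)\le Q<K$. Block $g$ delays $\omega_g$ jobs of agent 2, so the cost of agent 2 is at most $m(2m+1)\Gamma+K\Psi+2m\bar S$, with $\Psi$ as in (6). This is at most $A_2$.

Conversely, take a feasible schedule. An early job of block $g$ follows at most $g-1$ jobs of agent 2. Hence the cost of agent 2 is at least
$$m(2m+1)\Gamma+K\Psi.\tag{7}$$
From $\sum_gt_g\le mN$ and $b_m\le2b_1$ we get $\Psi\ge\Omega-4m^2Nb_1$. Moreover, each block has at least $4m^2N$ early jobs.

Suppose every early job of some block $g$ followed fewer than $g-1$ jobs of agent 2. Then we could add $4m^2NKb_1$ to (7), giving a cost of at least $m(2m+1)\Gamma+K\Omega>A_2$. So, for every $g$, the first $g-1$ jobs of agent 2 finish by $D_g$.

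It follows that the early jobs of blocks $1,\dots,g$ have total length at most $D_g-(g-1)\Gamma$. For $g=2j$, this gives
$$\sum_{h\le j}b_h(N-t_{2h-1}-t_{2h})\le0.$$
By Lemma 3, $t_{2j-1}+t_{2j}=N$ for all $j$. Put $x_j=t_{2j-1}$. Block $2j$ has $R+x_j$ early jobs, so the length bound for $g=2m$ gives $\sum_jS_j(x_j)\le Q$. From (6), (7) and the bound $A_2$ we get $\sum_jb_jx_j\ge B$. By Lemma 2, $x$ is a solution. ∎

### 4.2 Hardness of the $\langle U,wU\rangle$ problem

**Theorem 5.** *The problem $\langle U,wU\rangle$ is WK[1]-hard.*

*Proof.* Put $K=\bar S+Q+1$ and $W=1+N\sum_jb_j$. For $j\in[m]$, block $j$ contains:

- a job of agent 1 of length $jK+\sigma_j(i)$, for each $i\in[N]$;
- a job of agent 2 of length $2^sjK$ and weight $2^s(W-b_j)$, for each $0\le s<2\ell$.

All jobs of block $j<m$ are due at $KN(1+\dots+j)+K-1$. Those of block $m$ are due at $KN(1+\dots+m)+Q$. Set $A_1=mN-X$ and $A_2=WX-B$.

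Given a solution $x$, keep the $x_j$ shortest jobs of agent 1 in block $j$. Also keep the jobs of agent 2 that correspond to the ones in the binary expansion of $N-x_j$. The kept jobs of block $j$ have total length $jKN+S_j(x_j)$. They are therefore all early when processed first, in block order. Since $\sum_jx_j=X$, the other jobs of agent 1 number $A_1$, and the other jobs of agent 2 have total weight $A_2$.

Conversely, take a feasible schedule. Let $x_j$ count the early jobs of agent 1 in block $j$, so that $\sum_jx_j\ge X$. Let $y_j$ be the sum of $2^s$ over the tardy jobs of agent 2 in block $j$. The bound of agent 2 reads
$$W\Big(\sum_jy_j-X\Big)\le\sum_jb_jy_j-B.\tag{8}$$
The right-hand side is less than $W$, so $\sum_jy_j\le X$.

The due date of block $j$ gives $\sum_{h\le j}h(x_h-y_h)\le0$. Lemma 3 now yields $x=y$, and thus $\sum_jy_j=X$. Then (8) gives $\sum_jb_jx_j\ge B$, and the last due date gives $\sum_jS_j(x_j)\le Q$. By Lemma 2, $x$ is a solution. ∎

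### 4.3 A kernel for $\langle wU,wU\rangle$ with unit processing times

A set $Y$ of unit-length jobs can be scheduled entirely early if and only if, for every $t\ge0$, at most $t$ of its jobs are due by time $t$. These sets are the independent sets of a matroid [13]. Let $W_i$ be the total weight of agent $i$ minus $A_i$. We seek an independent set in which the jobs of agent $i$ weigh at least $W_i$, for $i=1,2$.

Order $\mathcal J^{(1)}$ by nonincreasing weight. For $S\subseteq\mathcal J^{(2)}$, let $I(S)$ consist of the jobs of agent 1 that are not spanned by $S$ together with their predecessors in this order. Put $I_0=I(\emptyset)$ and $I_1=I(\mathcal J^{(2)})$. Both sets can be computed in polynomial time.

**Lemma 6.** *We have $|I_0\setminus I_1|\le k$. If the required independent set exists, it can be chosen so that its jobs of agent 1 include $I_1$ and lie in $I_0$.*

*Proof.* For independent $S$, the set $I(S)$ is the output of the greedy algorithm. It is thus a heaviest subset of $\mathcal J^{(1)}$ whose union with $S$ is independent. Since spans are monotone, $I_1\subseteq I(S)\subseteq I_0$. Finally,
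$$|I_1|=\operatorname{rank}(\mathcal J^{(1)}\cup\mathcal J^{(2)})-\operatorname{rank}(\mathcal J^{(2)})\ge|I_0|-k.\qquad∎$$

We keep only $(I_0\setminus I_1)\cup\mathcal J^{(2)}$, and lower $W_1$ by the weight of $I_1$. To reserve time for $I_1$, define
$$c(t)=\min_{t'\ge t}\big(t'-|\{J\in I_1: J\text{ is due by }t'\}|\big).$$
This function is nonnegative and nondecreasing. The minimum is attained at $t$ or at a due date, so it can be evaluated in polynomial time.

For a set $Y$ of kept jobs, $Y\cup I_1$ is independent if and only if at most $c(t)$ jobs of $Y$ are due by $t$, for every $t$. Equivalently, the $i$-th smallest due date $d$ in $Y$ satisfies $c(d)\ge i$, for every $i$.

We may therefore replace each due date $d$ by $\min\{c(d),2k\}$, and delete the jobs whose new due date is 0. We then apply the Frank–Tardos theorem to each agent's weights and target $W_i$, and convert the targets back into bounds on tardy weight. This proves the following.

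**Theorem 6.** *When all jobs have unit length, $\langle wU,wU\rangle$ has a kernel with at most $2k$ jobs and $O(k^4)$ bits.*

## 5 Weighted Number of Just-in-Time Jobs

A job of length $p$ and due date $d$ is JIT exactly when it occupies its *interval* $(d-p,d]$. Agent 1 thus chooses disjoint intervals, and agent 2 uses the gaps between them. We show that this is hard to preprocess when the jobs of agent 2 can move between gaps, and easy when they are tied to intervals as well.

### 5.1 Hardness of the $\langle E,C\rangle$ and $\langle E,U\rangle$ problems

**Theorem 7.** *The problems $\langle E,C\rangle$ and $\langle E,U\rangle$ are WK[1]-hard. For $\langle E,U\rangle$, this holds even if the jobs of agent 2 share a due date and $A_2=0$.*

*Proof.* We first express Clique as a partition problem. Let $\mathcal U$ consist of all tuples $(i,j,s,a)$ with distinct $i,j\in[\kappa]$, $0\le s<\ell$ and $a\in\{0,1\}$. For a vertex $v$ with bits $v[s]$, define
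$$T_{ij}(v)=\{(i,j,s,v[s]):0\le s<\ell\},\qquad\bar T_{ij}(v)=\{(i,j,s,1-v[s]):0\le s<\ell\}.$$
For each $i$, form the family of sets $\bigcup_{j\ne i}\bar T_{ij}(v)$, over all vertices $v$. For each $i<j$, form the family of sets $T_{ij}(v)\cup T_{ji}(v')$, over all ordered pairs $(v,v')$ of adjacent vertices. Call these families $\mathcal F_1,\dots,\mathcal F_r$.

All sets in $\mathcal F_h$ have the same size $m_h$, and $\sum_hm_h=|\mathcal U|$. The sets $T_{ij}(v)$ and $\bar T_{ij}(v')$ are disjoint exactly when $v=v'$. Hence $G$ has a $\kappa$-clique if and only if there are pairwise disjoint sets $Y_h\in\mathcal F_h$, $h\in[r]$. Such sets necessarily partition $\mathcal U$.

Identify $\mathcal U$ with $\{0,\dots,|\mathcal U|-1\}$. Put $c(Y)=\sum_{u\in Y}(r+1)^u$ and $\Lambda=(r+1)^{|\mathcal U|}$. For each $u\in\mathcal U$, agent 2 has one *long* job of length $\Lambda+(r+1)^u$, and $r-1$ *short* jobs of length $(r+1)^u$. So $k=r|\mathcal U|=O(\kappa^4\ell)$.

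Let $\tau_1=0$, let $\tau_{h+1}=\tau_h+(m_h+1)\Lambda+c(\mathcal U)+1$, and let $D=\tau_{r+1}-1$. For each $h\in[r]$, agent 1 has:

- for each $Y\in\mathcal F_h$, a job of length $\Lambda$ that is due at $\tau_h+(m_h+1)\Lambda+c(Y)$;
- a *separator* whose interval starts at $\tau_{h+1}-1$, of length 1 if $h<r$ and of length $kD$ if $h=r$.

Set $A_1=2r$. The intervals belonging to one family overlap pairwise. To meet its bound, agent 1 must therefore schedule all separators JIT, together with one job for a set $Y_h$ from each family. Before time $D$, this leaves for each $h$ a *left gap* of length $m_h\Lambda+c(Y_h)$ and a *right gap* of length $c(\mathcal U\setminus Y_h)$.

For criterion $U$, give all jobs of agent 2 the due date $D$ and set $A_2=0$. For criterion $C$, set $A_2=kD$. Because of the last separator, in both cases agent 2 meets its bound exactly when all its jobs lie in the gaps.

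Suppose the sets $Y_h$ partition $\mathcal U$. Put the long jobs of the elements of $Y_h$ into left gap $h$, and one short job for each $u\notin Y_h$ into right gap $h$. This places every job of agent 2. The unused jobs of agent 1 go last.

Conversely, suppose all jobs of agent 2 lie in the gaps. Their total length is $|\mathcal U|\Lambda+r\,c(\mathcal U)$, which equals that of the gaps, so every gap is full. Since $r\,c(\mathcal U)<\Lambda$, left gap $h$ contains exactly $m_h$ long jobs.

Each element has only $r$ jobs, so no carries occur in the lowest $|\mathcal U|$ digits in base $r+1$. Thus left gap $h$ contains exactly one job for each $u\in Y_h$, and no other job. All these $m_h$ jobs are long. Since each element has only one long job, the sets $Y_h$ are pairwise disjoint. ∎

### 5.2 A kernel for the $\langle wE,wE\rangle$ problem

Delete every job whose length exceeds its due date, as it can never be JIT. Let $0=\theta_0<\theta_1<\dots<\theta_q$ consist of 0 and the endpoints of the intervals of agent 2, so $q\le2k$. Put $\theta_{q+1}=\infty$.

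For $0\le a<b\le q+1$, let $g(a,b)$ be the maximum weight of a set of disjoint intervals of agent 1 that lie between $\theta_a$ and $\theta_b$. The usual dynamic program for weighted intervals computes these values in polynomial time.

We build a new instance with the same bounds. A job of agent 2 with interval $(\theta_a,\theta_b]$ receives the interval $(a,b]$ and keeps its weight. The jobs of agent 1 are replaced by one job with interval $(a,b]$ and weight $g(a,b)$, for each pair with $g(a,b)>0$.

The same sets of jobs of agent 2 have disjoint intervals in both instances. Fix such a set, and consider a maximal free gap, running from $\theta_a$ to $\theta_b$. In the old instance, the most that agent 1 can gain there is $g(a,b)$. In the new instance it can gain this amount with at most one job. It cannot gain more, since disjoint new jobs inside $(a,b]$ stand for sets of old jobs in disjoint parts of the gap.

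The two instances are therefore equivalent. Applying the Frank–Tardos theorem to each agent's weights and bound gives the following.

**Theorem 8.** *The problem $\langle wE,wE\rangle$ has a kernel with $O(k^2)$ jobs and $O(k^8)$ bits.*

## 6 Conclusions and Open Problems

Table 1 collects the results. Rows give the criterion of agent 1, and columns give that of agent 2.

| | $C$, $wC$ | $U$ | $wU$ | $E$ | $wE$ |
|---|---|---|---|---|---|
| $C$ | Hard (Th. 2) | Hard (Th. 3) | Hard (Th. 3) | † | † |
| $U$ | Hard (Th. 4) | P [1] | Hard (Th. 5) | † | † |
| $wC$, $wU$ | † | † | † | † | † |
| $E$ | Hard (Th. 7) | Hard (Th. 7) | Hard (Th. 7) | P [15] | P [15] |
| $wE$ | Hard (Th. 7) | Hard (Th. 7) | Hard (Th. 7) | P [15] | Kernel (Th. 8) |

*Table 1. "Hard" means WK[1]-hard, "P" means polynomial-time solvable, and † means NP-hard for $k\le1$, as shown in [10].*

*Proof of Theorem 1.* Each entry marked "Hard" contains the problem of the cited theorem as a special case. For an entry marked †, Clique has a polynomial-time reduction to instances with $k\le1$, and this is a polynomial parameter transformation. So all 31 of these problems are WK[1]-hard, and Section 2.2 gives the kernel lower bound. The four problems in P have kernels of constant size, and Theorem 8 covers the last entry. ∎

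Together with the unit-length results of Theorems 2 and 6, this shows that exactly two of the eight FPT results of [10] can be improved to polynomial kernels, unless NP ⊆ coNP/poly. We leave three questions open.

1. Do the six hard FPT problems belong to WK[1], or are some of them hard for higher levels of the hierarchy of [9]?
2. Does $\langle wE,wE\rangle$ have a polynomial kernel with $o(k^2)$ jobs?
3. Which of the hard problems can be reduced to $(k/\varepsilon)^{O(1)}$ jobs if both bounds may be missed by a factor of $1+\varepsilon$?
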